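# When Dissimilarity Costs Help: Tight Bounds for Multi-Agent Smoothed Online Convex Optimization with Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent Smoothed Online Convex Optimization (SOCO), agents on a graph pay $\mu$-strongly convex hitting costs, quadratic switching costs, and a quadratic dissimilarity cost of weight $\beta$ on each edge. Bhuyan, Mukherjee and Wierman showed that the optimal competitive ratio is $\Theta(\mu^{-1/2})$ for small $\mu$, whatever the graph. Their hard instance gives all agents the same costs. We determine how far the ratio falls when the graphs are known in advance and the agents' cost sequences are independent, with known laws and arbitrary dependence over time.

For every graph sequence, the optimal ratio of expected costs is $H+O(1+\sqrt H)$, where $H$ is an explicit eigenvalue. For fixed $\beta\ge1$, bounded degree, and sufficiently large networks and horizons, the ratio is $O(\mu^{-1/4})$ on all connected graphs, and a tree of degree three attains this order. It is $\big(\frac{8}{\pi^2(\pi+2)^2}+o(1)\big)\ln^2\frac1\mu$ on rings and $O(1)$ on square grids. On any static graph of maximum degree $\Delta$, allowing only $\lceil\sqrt{\beta\Delta}\rceil$ neighbor exchanges per round loses a factor of less than 12. The upper bounds are information-theoretic: computation and message size are unrestricted.

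## 1 Introduction

We consider the multi-agent SOCO model of Bhuyan, Mukherjee and Wierman [1]. In each round, each of $N$ agents sees a convex hitting cost and picks an action. It also pays for moving and for disagreeing with its neighbors. Their decentralized algorithm ACORD approaches the competitive ratio

$$\mathrm{CR}_*=\tfrac12+\tfrac12\sqrt{1+4/\mu},$$

which is the optimal ratio for a single agent [2]. Their Theorem 3.3 proves a matching lower bound and concludes that the dissimilarity cost does not help.

That lower bound surprises all agents with the same cost at the same moment, so the edges never carry any cost. The experiments in [1], in contrast, draw each agent's costs independently. Independence by itself achieves nothing: without edges, one agent can still face the single-agent hard instance. Any improvement must therefore come from the coupling. This leads to our question:

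> *If the agents face independent environments, by how much can the dissimilarity cost lower the optimal competitive ratio?*

We study it in the setting of prophet inequalities [3]. The laws and graphs are known, and the benchmark is still the hindsight optimum.

**Algorithmic Contributions.** We associate an eigenvalue $H$ with each network. Our policy, Conditional Averaging in Space-Time (CAST), has ratio at most $(1+\sqrt{1+H})^2$ in every independent environment (Theorem 3.1). No policy can guarantee less than $(\sqrt H-1)_+^2$ (Theorem 3.2). On static graphs, the same averaging makes any centralized policy local, at a loss that does not depend on $N$, the horizon or $\mu$ (Theorem 3.7).

**Beating the State of the Art.** To our knowledge, $\mathrm{CR}_*$ was the best guarantee available for general strongly convex costs in independent environments. Fix $\beta\ge1$ and a degree bound, and let the network and horizon be large. Connectivity then lowers the ratio to $O(\sqrt{\mathrm{CR}_*})$, and an explicit tree shows that it gives no more (Theorem 3.4). On rings the improvement is exponential, and we find the exact leading constant (Theorem 3.5). On square grids the ratio is bounded (Theorem 3.6).

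**Analytical Contributions.** We split the hindsight optimum into orthogonal components and damp each one until it is causal. A common threshold makes the damping factor a minimum of superharmonic functions, and hence superharmonic itself. As a result, $N$ independent agents with arbitrary convex costs are, to leading order, no harder than one agent holding a single biased coin.

Proofs are in Appendices A–F, and Appendix G discusses related work.

## 2 Model and Preliminaries

### 2.1 An independent online environment

A *network* consists of agents $[N]$, a horizon $T$, graphs $\mathcal G_t=([N],\mathcal E_t)$, a weight $\beta>0$, and parameters $\mu_i\ge0$. All of these are known in advance. In round $t$, agent $i$ receives a $\mu_i$-strongly convex function $f_t^i:\mathbb R^d\to[0,\infty)$ and then plays $x_t^i$. Starting from $x_0^i=0$, the total cost is

$$\mathrm{Cost}(x)=\sum_{t=1}^T\Big\{\sum_{i=1}^N\Big(f_t^i(x_t^i)+\tfrac12\|x_t^i-x_{t-1}^i\|^2\Big)+\frac\beta2\sum_{(i,j)\in\mathcal E_t}\|x_t^i-x_t^j\|^2\Big\}.$$

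We write OPT for its unique minimizer.

**Definition 2.1.** An *environment* is a joint law of the hitting costs with $0<\mathbb E\,\mathrm{Cost}(\mathrm{OPT})<\infty$. It is *independent* if the $N$ sequences $(f_1^i,\dots,f_T^i)$ are mutually independent. Dependence within a sequence is unrestricted.

**Remark 2.2.** The model of [1] allows edge matrices with singular values in $[\sqrt m,\sqrt l]$. Its objective lies between ours with weight $\beta m$ and $l/m$ times that. Our bounds therefore transfer up to a factor $l/m$.

### 2.2 Performance measure

An *online policy* may depend on the environment's law, and chooses $x_t$ as a function of the costs of rounds $1,\dots,t$. By convexity, randomization does not help. The optimal ratio of a network is

$$\mathrm{CR}_{\rm ind}=\sup_{\text{independent environments}}\ \inf_{\text{online }x}\ \frac{\mathbb E\,\mathrm{Cost}(x)}{\mathbb E\,\mathrm{Cost}(\mathrm{OPT})}.$$

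### 2.3 The space-time graph

Take vertices $(s,j)$ for $0\le s\le T$ and $j\in[N]$. Join $(s-1,j)$ to $(s,j)$ with conductance $1$. Join $(s,j)$ to $(s,j')$ with conductance $\beta$ when $(j,j')\in\mathcal E_s$. Writing $c_{pq}$ for the conductances, let

$$D(u)=\sum_{\{p,q\}}c_{pq}\|u(p)-u(q)\|^2,\qquad Lu(p)=\sum_qc_{pq}\big(u(p)-u(q)\big).$$

The switching and dissimilarity costs of a trajectory $x$ add up to $D(x)/2$. A real function $u$ is *harmonic* where $Lu=0$ and *superharmonic* where $Lu\ge0$.

For $t\in[T]$ and $i\in[N]$, define the *past* $P_t=\{(s,j):s<t\}$ and the *ray* $Y_{t,i}=\{(s,i):s\ge t\}$. Let $h_{t,i}$ equal $0$ on $P_t$, equal $1$ on $Y_{t,i}$, and be harmonic elsewhere. It is the probability that the random walk on this graph reaches the ray before the past.

**Definition 2.3.** For real $u$ vanishing in round $0$, let

$$B_{t,i}(u)=\sum_jh_{t,i}(t,j)\,u(t-1,j)^2,\qquad Q_{t,i}(u)=D(u)+\sum_{(s,j)\notin Y_{t,i}}\mu_j\,u(s,j)^2 .$$

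The *Hardy constant* of the network is $H=\max_{t,i}\,\max_{u\ne0}B_{t,i}(u)/Q_{t,i}(u)$.

## 3 Main Results

### 3.1 The CAST algorithm

Call weights $\kappa_{t,i}(s,j)\in[0,1]$ *admissible* if they are nonincreasing in $t$, equal $0$ on $P_t$, and equal $1$ on $Y_{t,i}$. The weight measures how much agent $j$ relies on $f_t^i$ in round $s$.

> **Algorithm 1 (CAST).**
>
> **Input:** admissible weights, and a square-integrable reference trajectory $y$ that is a function of the hitting costs.
>
> **For** each round $s$ and agent $j$:
> 1. For $\theta\in(0,1)$, let $I_\theta=\{f_t^i:\kappa_{t,i}(s,j)>\theta\}$.
> 2. Play $x_s^j=\int_0^1\mathbb E\big[y_s^j\mid I_\theta\big]\,d\theta$.

An agent reacts fully to its own costs and gradually to those of others.

**Theorem 3.1.** *For every network and every independent environment, CAST with $y=\mathrm{OPT}$ and $\kappa_{t,i}=h_{t,i}$ is an online policy satisfying*

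$$\mathbb E\,\mathrm{Cost}(x)\le\big(1+\sqrt{1+H}\big)^2\,\mathbb E\,\mathrm{Cost}(\mathrm{OPT}).$$

### 3.2 Lower Bound and Asymptotic Optimality

**Theorem 3.2.** *Every network has $\mathrm{CR}_{\rm ind}\ge(\sqrt H-1)_+^2$. This holds even if all costs are quadratic, only one agent's costs are random, and that agent has only two possible cost sequences.*

**Corollary 3.3.** *Every network has $|\sqrt{\mathrm{CR}_{\rm ind}}-\sqrt H|\le2$. In particular, $\mathrm{CR}_{\rm ind}=H+O(1+\sqrt H)$.*

Thus CAST has the optimal leading constant on every family of networks whose ratio diverges.

### 3.3 Graph Dependence

In this subsection, $\mu_i=\mu\in(0,1/8]$, $\beta\ge1$, $N\ge2$ and $T\ge4/\sqrt\mu$. The implied constants in the three theorems are absolute.

**Theorem 3.4 (Connected graphs).** *Let $\Delta\ge3$ and $n_*=\min\{N,\sqrt{\beta/\mu}\}$. The largest value of $\mathrm{CR}_{\rm ind}$ over all sequences of connected graphs on $[N]$ with maximum degree at most $\Delta$ is*

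$$\Theta\Big(\frac1{\sqrt\mu}\min\Big\{1,\sqrt{\beta\Delta/n_*}\Big\}\Big).$$

*A static tree attains this order.*

For fixed $\beta$ and $\Delta$, and $N\ge\sqrt{\beta/\mu}$, the order is $\mu^{-1/4}$. Degree two behaves very differently.

**Theorem 3.5 (Rings).** *On the static ring with $N\ge\sqrt{\beta/\mu}$ agents,*

$$\mathrm{CR}_{\rm ind}=\frac{8}{\pi^2(\pi+2)^2}\ln^2\frac1\mu+O\Big(\ln\frac1\mu\Big).$$

The leading term does not depend on $\beta$. In the hard instance, the surprise arrives about $\mu^{-\pi/(2\pi+4)}$ rounds before the end.

**Theorem 3.6 (Grids).** *On the static square grid with $N\ge\beta/\mu$ agents, $\mathrm{CR}_{\rm ind}=O(1)$.*

### 3.4 Handling Limited Communication

Let the graph be static and let $K\ge1$ be an integer. A policy is *$K$-local* if $x_s^j$ depends only on those $f_t^i$ with $t\le s$ and $\mathrm{dist}(i,j)<K(s-t+1)$. Agents can implement it by forwarding their observations to neighbors $K-1$ times before acting and once afterwards.

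**Theorem 3.7.** *Consider a static graph of maximum degree $\Delta$, any $\mu_i\ge0$, and an independent environment. For every online policy $y$ there is a $K$-local policy $x$ with*

$$\mathbb E\,\mathrm{Cost}(x)\le\Big(1+\sqrt{4+2\beta\Delta/K^2}\Big)^2\,\mathbb E\,\mathrm{Cost}(y).$$

*The factor is below $12$ when $K\ge\sqrt{\beta\Delta}$. On paths, no factor below $\beta/(4K^2)$ is possible in general.*

On static graphs with fixed $\beta$ and $\Delta$, one exchange per round therefore achieves all the orders in Section 3.3.

## 4 CAST vs. Worst-Case Approaches

The table compares optimal ratios as $\mu\to0$. It takes $\beta$ and $\Delta$ fixed, under the size conditions of Section 3.3.

| Graph | Adversarial costs [1] | Independent costs, known laws |
|---|---|---|
| Worst connected graph, $\Delta\ge3$ | $\Theta(\mu^{-1/2})$ | $\Theta(\mu^{-1/4})$ |
| Ring | $\Theta(\mu^{-1/2})$ | $\Theta(\ln^2(1/\mu))$ |
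| Square grid | $\Theta(\mu^{-1/2})$ | $\Theta(1)$ |

Both assumptions in the last column are needed. Every deterministic instance is independent, so a policy that does not know the law is subject to the lower bound $\mathrm{CR}_*$. If the law is known but the agents may share one coin, the lower bound again tends to $\mathrm{CR}_*$ as $T\to\infty$ (Remark C.2).

ACORD keeps important advantages. It needs no prior, tolerates adaptively chosen graphs, and exchanges only actions. CAST evaluates conditional expectations and, like the LPC algorithm [4], forwards cost functions. We make no claim about its running time.

## 5 Conclusion

With independent agents and known laws, one eigenvalue determines the optimal competitive ratio to leading order, and the geometry of the graph decides how much the dissimilarity cost helps. It remains open whether efficient policies that exchange only actions can reach the same orders.

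## Appendix A: Preliminaries

### A.1 Orthogonal decomposition

We use a filtered version of the Hoeffding–Efron–Stein decomposition [5]. Let $E^i_t$ be conditional expectation given $f^i_1,\dots,f^i_t$ and the complete sequences of all other agents. Set $E^i_{-1}=0$. By independence these projections commute. Hence the operators

$$\Pi_\alpha=\prod_{i=1}^N\big(E^i_{\alpha_i}-E^i_{\alpha_i-1}\big),\qquad\alpha\in\{0,\dots,T\}^N,$$

are mutually orthogonal projections in $L^2$ that sum to the identity. Conditioning on the first $\tau_i$ costs of each agent $i$ is the operator $\sum_{\alpha\le\tau}\Pi_\alpha$.

Write $y_\alpha=\Pi_\alpha y$. Orthogonality, applied on each edge, gives

$$\mathbb E D(y)=\sum_\alpha\mathbb E D(y_\alpha).\tag{1}$$

**Lemma A.1.** *In an independent environment, the output $x$ of CAST is online and satisfies $\mathbb Ef_s^j(x_s^j)\le\mathbb Ef_s^j(y_s^j)$. Moreover $x_\alpha=\kappa_\alpha y_\alpha$ pointwise, where $\kappa_0=1$ and otherwise*

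$$\kappa_\alpha=\min_{i:\,\alpha_i\ge1}\kappa_{\alpha_i,i}.$$

*Proof.* Fix $(s,j)$. By admissibility, $I_\theta$ consists of the first $\tau_i(\theta)\le s$ costs of each agent $i$, and $\tau_j(\theta)=s$. So $x$ is online. Since $f_s^j\in I_\theta$, conditional Jensen followed by convexity in the average over $\theta$ bounds the hitting cost. Finally, $\alpha\le\tau(\theta)$ holds exactly when $\theta<\kappa_\alpha(s,j)$. Integrating over $\theta$ gives the last claim. ∎

### A.2 Boundary reduction

Fix $t,i$ and let $\partial=P_t\cup Y_{t,i}$. The Schur complement of a graph Laplacian is again a graph Laplacian [6]. That is, there are symmetric $C_{pq}\ge0$ on $\partial$ such that every $u$ satisfies

$$D(u)\ge\sum_{\{p,q\}\subseteq\partial}C_{pq}\big(u(p)-u(q)\big)^2,\tag{2}$$

and every $z$ harmonic off $\partial$ satisfies $Lz(p)=\sum_qC_{pq}(z(p)-z(q))$ for $p\in\partial$. If such a $z$ vanishes on $P_t$, evaluating $Lz$ there gives

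$$\sum_{q\in Y_{t,i}}C_{pq}z(q)=\begin{cases}z(t,j),&p=(t-1,j),\\0,&p\text{ in an earlier round.}\end{cases}\tag{3}$$

## Appendix B: Performance of CAST

**Lemma B.1.** *Let $\chi$ take values in $[0,1]$, vanish on $P_t$, and be superharmonic outside $P_t$. For every $u$ and every $\lambda>1$,*

$$D(\chi u)\le\lambda\sum_j\chi(t,j)\,\|u(t-1,j)\|^2+\frac{\lambda^2}{\lambda-1}D(u).$$

*Proof.* It suffices to treat real $u$. On an edge $\{p,q\}$ write $\nabla u=u_p-u_q$. Let $b=\sum_j\chi(t,j)u(t-1,j)^2$.

The function $L\chi$ is nonnegative outside $P_t$, equals $-\chi(t,j)$ at $(t-1,j)$, and vanishes in earlier rounds. Summation by parts gives

$$\sum_{\{p,q\}}c_{pq}\nabla\chi\,\nabla\big((1-\chi)u^2\big)=\sum_p(1-\chi_p)u_p^2\,L\chi(p)\ge-b.$$

Therefore

$$D(\chi u)\le\lambda b+\sum_{\{p,q\}}c_{pq}\Big[(\nabla(\chi u))^2+\lambda\nabla\chi\,\nabla\big((1-\chi)u^2\big)\Big].$$

For any $g$, expanding both sides shows that $(\nabla(gu))^2=g_pg_q(\nabla u)^2+\nabla g\,\nabla(gu^2)$. Apply this first to $\chi$ and then to $\psi=\chi+\lambda(1-\chi)$, for which $\nabla\psi=-(\lambda-1)\nabla\chi$. The bracket equals

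$$\chi_p\chi_q(\nabla u)^2+\nabla\chi\,\nabla(\psi u^2)=\Big(\chi_p\chi_q+\frac{\psi_p\psi_q}{\lambda-1}\Big)(\nabla u)^2-\frac{(\nabla(\psi u))^2}{\lambda-1}.$$

The coefficient of $(\nabla u)^2$ is affine in each of $\chi_p$ and $\chi_q$. It equals $\lambda^2/(\lambda-1)$ at $(0,0)$ and $\lambda/(\lambda-1)$ at the other corners of $[0,1]^2$. This proves the lemma. ∎

**Proof of Theorem 3.1.** The maximum principle gives $0\le h_{t+1,i}\le h_{t,i}\le1$, so the weights are admissible. Also $y=\mathrm{OPT}$ is square-integrable, because $\mathbb ED(y)<\infty$ and $y$ starts at $0$.

Let $v_s^j$ minimize $f_s^j$ if $\mu_j>0$, and put $v_s^j=0$ otherwise. Let $F$ be the expected total hitting cost of $y$. Strong convexity and nonnegativity give

$$\sum_{s,j}\mu_j\,\mathbb E\|y_s^j-v_s^j\|^2\le2F.\tag{4}$$

Fix $\alpha\ne0$, and choose $i$ for which $t=\alpha_i$ is largest. Each $h_{\alpha_k,k}$ with $\alpha_k\ge1$ is superharmonic outside $P_t$: there it is either harmonic or equal to its maximum value $1$. Their minimum $\kappa_\alpha$ is therefore superharmonic outside $P_t$. It vanishes on $P_t$ and is at most $h_{t,i}$. Lemma B.1 and Definition 2.3, applied in each coordinate, yield

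$$D(\kappa_\alpha y_\alpha)\le\rho\,D(y_\alpha)+\lambda H\sum_{(s,j)\notin Y_{t,i}}\mu_j\|y_\alpha(s,j)\|^2,\qquad\rho=\lambda H+\frac{\lambda^2}{\lambda-1}.$$

If $(s,j)\notin Y_{t,i}$, then $v_s^j$ is fixed by both $E^i_t$ and $E^i_{t-1}$. So $y_\alpha=(y-v)_\alpha$ at every vertex in the last sum. The component $\alpha=0$ is unchanged by CAST. Summing over $\alpha$ and using orthogonality, (1) and (4), we get

$$\mathbb ED(x)\le\rho\,\mathbb ED(y)+2\lambda HF.$$

By Lemma A.1 and $1+\lambda H\le\rho$,

$$\mathbb E\,\mathrm{Cost}(x)\le(1+\lambda H)F+\tfrac\rho2\,\mathbb ED(y)\le\rho\,\mathbb E\,\mathrm{Cost}(y).$$

The choice $\lambda=1+(1+H)^{-1/2}$ gives $\rho=(1+\sqrt{1+H})^2$. ∎

## Appendix C: Lower Bound

**Lemma C.1.** *Fix $t,i$ and a real $u\ne0$ vanishing in round $0$. Let $z$ equal $0$ on $P_t$, equal $u$ on $Y_{t,i}$, and be harmonic elsewhere. Then $\mathrm{CR}_{\rm ind}\ge D(z)/Q_{t,i}(u)$.*

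*Proof.* Assume $z\ne0$. Let $e$ be a unit vector and let $M\ge\mu_i$. With probability $1-\varepsilon$, every cost is $f_s^j(x)=\frac{\mu_j}2\|x\|^2$. With probability $\varepsilon$, agent $i$ instead receives $\frac M2\|x-u(s,i)e\|^2$ in each round $s\ge t$. Only one agent is random, so the environment is independent.

Playing $0$ in the first scenario and $ue$ in the second shows that $\mathbb E\,\mathrm{Cost}(\mathrm{OPT})\le\varepsilon Q_{t,i}(u)/2$.

Let $x$ be an online policy's trajectory in the second scenario. Its actions before round $t$ are also played in the first. Its expected cost is therefore at least $\varepsilon/2$ times

$$D(x)+\frac{1-\varepsilon}{\varepsilon}\sum_{1\le s<t}\|x_s-x_{s-1}\|^2+M\sum_{s\ge t}\|x_s^i-u(s,i)e\|^2.$$

The form $D$ is positive definite on trajectories starting at $0$. So, as $\varepsilon\to0$ and $M\to\infty$, the minimum of this expression tends to the minimum of $D(x)$ subject to $x=0$ on $P_t$ and $x=ue$ on $Y_{t,i}$. That minimum is $D(z)$. ∎

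**Proof of Theorem 3.2.** Let $t,i,u$ attain $H$, and let $z$ be as in Lemma C.1. By (3) applied to $h_{t,i}$,

$$B_{t,i}(u)=\sum_{p\in P_t,\,q\in Y_{t,i}}C_{pq}u(p)^2.$$

For these pairs, $u(p)=(z(q)-z(p))+(u(p)-u(q))$. The triangle inequality and (2) give

$$\sqrt{B_{t,i}(u)}\le\sqrt{D(z)}+\sqrt{D(u)}.$$

Divide by $\sqrt{Q_{t,i}(u)}$, use $D\le Q_{t,i}$, and apply Lemma C.1. ∎

**Remark C.2.** Let all $\mu_i=\mu>0$, and suppose one shared coin gives every agent the cost $\frac M2\|x-e\|^2$ in round $T$. The same argument gives the lower bound $1/a_T$, where

$$a_T=\min_{\psi_0=0,\ \psi_T=1}\ \sum_{s<T}\mu\psi_s^2+\sum_{s\le T}(\psi_s-\psi_{s-1})^2.$$

By [2, Lemma 7], $a_T\to(\sqrt{\mu^2+4\mu}-\mu)/2=1/\mathrm{CR}_*$. This is the instance of [1], written as a prior.

## Appendix D: Dependence on the Graph: Proofs of Theorems 3.4 and 3.6

Let $\Delta$ bound all degrees, and put $W=\beta\Delta$ and $R=\mu^{-1/2}$.

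### D.1 Upper bounds

**Lemma D.1.** *For every $S\subseteq[N]$, we have $\sum_{j\in S}h_{t,i}(t,j)\le1+2\sqrt{W|S|}$.*

*Proof.* Let $q_k=(t-1+k,i)$ for $k\ge1$, and let $m_k=\sum_{j\in S}C_{(t-1,j),q_k}$. By (3), the sum in question is $\sum_km_k$. We bound the $m_k$ in two ways.

First, $m_k\le Lh_{t,i}(q_k)\le W+\mathbf 1_{k=1}$.

Second, the function $(s-t+1)_+$ is superharmonic outside $P_t$. It therefore dominates the harmonic extension $z$ of its values on $\partial$. Thus $z(t,j)\le1$, and (3) gives $\sum_kk\,m_k\le|S|$.

Hence $\sum_km_k\le1+W\tau+|S|/(\tau+1)$ for every integer $\tau\ge0$. Take $\tau=\lfloor\sqrt{|S|/W}\rfloor$. ∎

Let $\Lambda(n)$ be the largest number such that

$$\beta\sum_{(j,j')\in\mathcal E_s}(\phi_j-\phi_{j'})^2+\mu\|\phi\|^2\ge\Lambda(n)\|\phi\|^2$$

for all $s$ and all $\phi\in\mathbb R^N$ with at most $n$ nonzero entries. Put $\sigma=\min_{1\le n\le N}n\Lambda(n)$.

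**Lemma D.2.** *$H\le\min\{R,\ 64(1+2\sqrt W)/\sqrt\sigma\}$.*

*Proof.* Fix $t\ge2$ and $i$; for $t=1$ the form $B_{t,i}$ is zero. Let $Q^-$ collect the terms of $Q_{t,i}$ that involve only rounds before $t$.

Suppose $v$ vanishes in round $0$ and has at most $n$ nonzero entries in each of those rounds. For $s<t$ we have $\|v_s\|^2\le\sum_{r\le s}2\langle v_r,v_r-v_{r-1}\rangle$, so

$$\sqrt{\Lambda(n)}\,\|v_s\|^2\le\sum_{r\le s}\big(\Lambda(n)\|v_r\|^2+\|v_r-v_{r-1}\|^2\big)\le Q^-(v).\tag{5}$$

Taking $n=N$ and using $h_{t,i}\le1$ gives $H\le R$.

For the second bound we use the truncation method of [7]. Replacing $u$ by $|u|$, assume $u\ge0$. For $k\in\mathbb Z$, put

$$n_k=\max_{s<t}\#\{j:u(s,j)>2^k\},\qquad Z=\sum_k4^k\sqrt{n_k}<\infty.$$

Lemma D.1, applied to the sets $\{j:2^k<u(t-1,j)\le2^{k+1}\}$, gives $B_{t,i}(u)\le4(1+2\sqrt W)Z$.

Let $v^{(k)}=\min\{(u-2^{k-1})_+,2^{k-1}\}$. These are nonnegative nondecreasing functions of $u$ that sum to $u$, so $\sum_kQ^-(v^{(k)})\le Q^-(u)$. Before round $t$, the function $v^{(k)}$ has at most $n_{k-1}$ nonzero entries per round. In one such round it equals $2^{k-1}$ at $n_k$ entries. When $n_k>0$, (5) therefore gives

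$$Q^-(v^{(k)})\ge4^{k-1}n_k\sqrt{\sigma/n_{k-1}}.$$

By Cauchy–Schwarz over these $k$,

$$Z^2\le\Big(\sum_k\frac{4^kn_k}{\sqrt{n_{k-1}}}\Big)\Big(\sum_k4^k\sqrt{n_{k-1}}\Big)\le\frac{4Q^-(u)}{\sqrt\sigma}\cdot4Z.$$

So $Z\le16Q_{t,i}(u)/\sqrt\sigma$, which proves the lemma. ∎

**Upper bound in Theorem 3.4.** Suppose $\phi$ has at most $n<N$ nonzero entries. In a connected graph, a path of at most $n$ edges joins an entry of largest magnitude to a zero entry. Hence $\sum(\phi_j-\phi_{j'})^2\ge\|\phi\|_\infty^2/n\ge\|\phi\|^2/n^2$, and

$$n\Lambda(n)\ge n\mu+\beta/n\ge2\sqrt{\beta\mu}.$$

Also $N\Lambda(N)\ge N\mu$, so $\sigma\ge\mu n_*$. Now combine Lemma D.2 with $\mathrm{CR}_{\rm ind}\le4+2H$, which follows from Theorem 3.1. The additive constant is absorbed because the expression in Theorem 3.4 is at least $1$. ∎

**Proof of Theorem 3.6.** In the square grid, a set $S$ with $|S|\le N/2$ has at least $\sqrt{|S|}$ boundary edges [8]. Let $\phi$ have at most $n\le N/2$ nonzero entries. Integrating over the level sets of $\phi^2$ and then using Cauchy–Schwarz,

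$$\frac{\|\phi\|^2}{\sqrt n}\le\sum_{(j,j')}|\phi_j^2-\phi_{j'}^2|\le\sqrt8\,\|\phi\|\Big(\sum_{(j,j')}(\phi_j-\phi_{j'})^2\Big)^{1/2}.$$

Thus $\sigma\ge\min\{\beta/8,N\mu/2\}=\beta/8$. With $W=4\beta$, Lemma D.2 gives $H=O(1)$. ∎

### D.2 The extremal tree

We now prove the lower bound in Theorem 3.4. Note that $n_*\ge2$. Set $b=\min\{\Delta,\lfloor n_*\rfloor\}-1$, so that $b\ge\min\{\Delta,n_*\}/3$.

Attach $b$ complete binary trees of equal depth to a root $i$. Choose the largest depth for which the resulting set $S$ has size $n\le n_*$. Adding a level at most triples the size, so $n\ge n_*/3$. Attach the remaining $N-n$ agents to $i$ as a path.

For $\phi\in\mathbb R^N$, let $\bar\phi$ be its mean over $S$. Then $\phi_i-\bar\phi$ is a sum of edge differences, each weighted by the fraction of $S$ below that edge. There are $b2^{k-1}$ edges at depth $k$, each of weight at most $1/(b2^{k-1})$. Cauchy–Schwarz gives

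$$(\phi_i-\bar\phi)^2\le\frac2b\sum_{(j,j')}(\phi_j-\phi_{j'})^2.\tag{6}$$

*The offline cost.* Take $t=\lceil2R\rceil$ and $u(s,j)=\psi_s\varphi_j$, where $\psi_s=(1-|s-t|/(2R))_+$. Let $\varphi=1$ on $S$, and let $\varphi_j=(1-\mathrm{dist}(i,j)/(R\sqrt\beta))_+$ on the path. Then

$$\|\varphi\|^2\le2n_*,\qquad\beta\sum(\varphi_j-\varphi_{j'})^2\le\frac{2n_*}{R^2},\qquad\sum\psi_s^2\le5R,\qquad\sum(\psi_s-\psi_{s-1})^2\le\frac1R.$$

Hence $Q_{t,i}(u)\le22n_*/R$.

*The online cost.* Let $z$ be as in Lemma C.1, and let $\tau=\lceil\sqrt{n/(\beta b)}\rceil\le R+1$. The rounds $t,\dots,t+\tau-1$ exist because $T\ge4R$, and $z(s,i)\ge1/2$ in each of them.

If $\bar z_s\ge1/4$ in one of these rounds, the temporal edges give $D(z)\ge n/(16\tau)$. Otherwise (6) gives $D(z)\ge\tau\beta b/32$. In both cases,

$$D(z)\ge\tfrac1{32}\min\{n,\sqrt{n\beta b}\}\ge\tfrac1{96}\min\{n_*,\sqrt{n_*\beta\Delta}\}.$$

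Lemma C.1 completes the proof. ∎

## Appendix E: The Ring: Proof of Theorem 3.5

Put $R=\mu^{-1/2}$ and $\ell=\ln R\ge1$. All implied constants are absolute. By Corollary 3.3, it suffices to show that

$$H=\frac{32\,\ell^2}{\pi^2(\pi+2)^2}+O(\ell).\tag{7}$$

Identify the agents with $\mathbb Z_N$, take $i=0$, and let $|j|$ be the cyclic distance from $0$. Write $r_j=\ln(1+|j|/\sqrt\beta)$, $n=T-t+1$ and $h_j=h_{t,0}(t,j)$.

We begin with two reductions. Let $\bar Q_m(u)=D(u)+m\sum_pu(p)^2$, where the sum includes the ray. Since $u(s,0)^2\le2u(s,1)^2+2(u(s,0)-u(s,1))^2$,

$$\bar Q_{\mu/3}/(1+\mu)\le Q_{t,0}\le\bar Q_\mu.$$

As $\mu\ell^2=O(1)$, it suffices to estimate $\bar H=\max_uB_{t,0}(u)/\bar Q_{\mu'}(u)$ for both $\mu'\in\{\mu/3,\mu\}$.

Next, adding rounds at the start while keeping $n$ fixed cannot decrease $\bar H$, because $u$ can be extended by zero. So for the upper bound we may assume $t-1\ge R$. The lower bound will also use such a $t$.

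Let $a\in(0,\ell]$ be any number within $1$ of $\min\{\ln n,\ell\}$. Define

$$w(r)=\begin{cases}2\pi,&r<a,\\ \pi,&r\ge a,\end{cases}\qquad\qquad g(r)=\int_{\min\{r,\ell\}}^{\ell}\frac{dr'}{w(r')}.$$

### E.1 The weights

**Lemma E.1.** *We have $h_j=O(e^{-r_j})$. For $0\le r\le\ell$,*

$$\beta^{-1/2}\sum_{j:\,r_j\le r}h_j=\tfrac4\pi\min\{r,a\}+O(1).$$

*Proof.* For $m\in[n]$, let $\theta_m=(2m-1)\pi/(2n+1)$, and define $\gamma_m$ by $\sqrt\beta\sinh(\gamma_m/2)=\sin(\theta_m/2)$. Then $\sqrt\beta\gamma_m\asymp\theta_m$ and $\sqrt\beta\gamma_m=\theta_m(1+O(\theta_m^2))$. Put

$$e_m(j)=\frac{\cosh(\gamma_m(N/2-|j|))}{\cosh(\gamma_mN/2)}.$$

With $k=s-t+1$, the function $\sin(k\theta_m)e_m(j)$ vanishes at $k=0$ and is harmonic for $1\le k\le n$ and $j\ne0$. The vectors $(\sin k\theta_m)_{k\in[n]}$ are orthogonal, with squared norm $(2n+1)/4$ and coordinate sum $\frac12\cot(\theta_m/2)$. Expanding the constant $1$ in this basis and evaluating at $k=1$ gives

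$$h_j=\frac4{2n+1}\sum_{m=1}^n\cos^2(\theta_m/2)\,e_m(j).$$

Since $e_m(j)\le2e^{-\gamma_m|j|}$, a geometric sum gives $h_j=O(\sqrt\beta/|j|)$. Together with $h_j\le1$, this proves the first claim.

For the second, put $X=\sqrt\beta(e^r-1)$. We may assume $X\le N/2$. Indeed, $N\ge R\sqrt\beta$ implies that this covers all $r\le\ell-\ln2$, and the left side is constant for larger $X$.

There are at most $2\sqrt\beta e^r$ agents with $|j|\le X$, and $O(ne^{-r})$ indices with $\theta_m\le e^{-r}$. These indices contribute $O(1)$.

For the other indices, use $0\le e_m(j)-e^{-\gamma_m|j|}\le e^{-\gamma_m(N-|j|)}$ and sum the geometric series:

$$\sum_{|j|\le X}e_m(j)=\frac2{\gamma_m}+O\Big(1+\frac{e^{-\gamma_mX}}{\gamma_m}\Big).$$

Here $e^{-\gamma_mX}=O(e^{-r}/\theta_m)$. These indices therefore contribute

$$\frac4{2n+1}\sum_{\theta_m>e^{-r}}\Big(\frac2{\theta_m}+O\Big(1+\frac{e^{-r}}{\theta_m^2}\Big)\Big)=\frac8\pi\sum_{\theta_m>e^{-r}}\frac1{2m-1}+O(1).$$

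The right side is $\frac4\pi\min\{r,\ln n\}+O(1)$. ∎

### E.2 The Green's function

Minimize $\bar Q_{\mu'}(u)$ subject to $u(t-1,\cdot)=\phi$. The problem separates over the Fourier frequencies $\xi\in\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]$. Define $\zeta>0$ by

$$4\sinh^2(\zeta/2)=\mu'+4\beta\sin^2(\xi/2).$$

The minimizing time profile is proportional to $\sinh(s\zeta)$ up to round $t-1$, and to $\cosh((T+\frac12-s)\zeta)$ from then on. With the unitary Fourier transform, the minimum is therefore $\sum_\xi q(\xi)|\hat\phi(\xi)|^2$, where

$$q(\xi)=\sinh\zeta\,\Big(\coth\big((t-1)\zeta\big)+\tanh\big((n+\tfrac12)\zeta\big)\Big).$$

It follows that $\bar H$ is the top eigenvalue of the matrix $\sqrt{h_jh_{j'}}\,\Gamma(j-j')$, where $\Gamma(j)=\frac1N\sum_\xi\cos(\xi j)/q(\xi)$.

**Lemma E.2.** *$\sqrt\beta\,\Gamma(j)=g(r_j)+O(1)$.*

*Proof.* Put $\eta=\sqrt\beta|\xi|$. These values have spacing $\delta=2\pi\sqrt\beta/N\le2\pi/R$, and

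$$\sqrt\beta\,\Gamma(j)=\frac\delta{2\pi}\sum_\xi\frac{\cos(\xi j)}{q(\xi)}.$$

The function $q$ increases with $\eta$, since it is the minimum of an energy that does. Also $q\ge\sinh\zeta=\Omega(R^{-1}+\eta+\eta^2)$.

*Frequencies with $\eta>e^{-r_j}$ contribute $O(1)$.* If $|j|<\sqrt\beta$, use $q=\Omega(\eta^2)$ and $\eta>1/2$. Otherwise, sums of $\cos(\xi j)$ over consecutive frequencies are at most $N/(2|j|)$ in absolute value. Abel summation then gives $O(\sqrt\beta e^{r_j}/|j|)=O(1)$.

*Frequencies with $\eta\le e^{-r_j}$.* Here $|1-\cos\xi j|\le\eta e^{r_j}$, so replacing the cosine by $1$ costs $O(1)$. The terms with $\eta<1/R$ also contribute $O(1)$.

For $1/R\le\eta\le1$, both $\zeta$ and $\sinh\zeta$ are comparable to $\eta$ and equal $\eta\big(1+O(\eta+1/(R\eta))\big)$. Using $t-1\ge R$,

$$\frac1q=\frac1{\eta(1+\mathbf 1_{n\eta>1})}+O\Big(1+\frac1{R\eta^2}+\min\Big\{n,\frac1{n\eta^2}\Big\}\Big).$$

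Each term on the right is nonincreasing and $O(R)$ on this range. Its Riemann sum thus differs from its integral by $O(\delta R)=O(1)$. The error terms have integral $O(1)$. Counting both signs of $\xi$ and substituting $\eta=e^{-r}$ in the main term gives $g(r_j)+O(1)$. ∎

### E.3 Reduction to one dimension

Agents with $r_j>\ell$ have $h_j=O(1/R)$, while $q=\Omega(1/R)$. Dropping them from $B_{t,0}$ changes $\bar H$ by $O(1)$. For the others put $\nu_j=h_j/\sqrt\beta$. Lemma E.1 gives $\sum_j\nu_j=O(\ell)$.

Replace $\sqrt\beta\,\Gamma(j-j')$ by $g(\max\{r_j,r_{j'}\})$. By Lemma E.2, the error is

$$E_{jj'}=O\big(1+|r_{j-j'}-\max\{r_j,r_{j'}\}|\big).$$

If $|j-j'|\ge\frac12\max\{|j|,|j'|\}$, this is $O(1)$. Otherwise $|j|/2<|j'|<2|j|$ and $|j-j'|<|j|$. In that case $\nu_{j'}=O(1/|j|)$ and

$$E_{jj'}=O\Big(1+\ln\frac{1+|j|}{1+|j-j'|}\Big),$$

so these $j'$ contribute $O(1)$ to $\sum_{j'}|E_{jj'}|\nu_{j'}$. Every such row sum is therefore $O(\ell)$. The symmetric matrix $\sqrt{\nu_j\nu_{j'}}E_{jj'}$ is similar to $E_{jj'}\nu_{j'}$, so its norm is $O(\ell)$.

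The function $g(\max\{r,r'\})$ is the reproducing kernel for functions $\psi$ on $[0,\ell]$ with $\psi(\ell)=0$ and squared norm $\int w\psi'^2$. Hence

$$\bar H=\sup_\psi\frac{\sum_j\nu_j\psi(r_j)^2}{\int_0^\ell w\psi'^2}+O(\ell).$$

By Lemma E.1 and integration by parts,

$$\sum_j\nu_j\psi(r_j)^2=-\int_0^\ell(\psi^2)'(r)\sum_{r_j\le r}\nu_j\,dr=\frac4\pi\int_0^a\psi^2+O\Big(\int_0^\ell|\psi\psi'|\Big).$$

Since $\int|\psi\psi'|\le\ell\int\psi'^2$, we obtain

$$\bar H=J(a)+O(\ell),\qquad J(a)=\sup_{\psi(\ell)=0}\frac{\frac4\pi\int_0^a\psi^2}{\int_0^\ell w\psi'^2}.$$

### E.4 The constant

The maximizer of this Sturm–Liouville quotient is positive on $[0,\ell)$. It satisfies $\psi'(0)=0$ and $-(w\psi')'=\frac4{\pi J(a)}\psi\mathbf 1_{[0,a]}$. So $\psi=\cos\omega r$ on $[0,a]$ and $\psi$ is linear on $[a,\ell]$, where $J(a)=2/(\pi\omega)^2$ and $0<\omega a\le\pi/2$.

Continuity of $w\psi'$ at $a$, together with $\psi(\ell)=0$, gives $\ell-a=\cot(\omega a)/(2\omega)$. This equation determines $\omega$ uniquely, and it implies

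$$\omega\ell=\omega a+\tfrac12\cot(\omega a)\ge\frac\pi4+\frac12 .$$

Equality holds when $\omega a=\pi/4$, that is, when $a=\pi\ell/(\pi+2)$. Thus $\max_aJ(a)=32\ell^2/(\pi^2(\pi+2)^2)$, which proves the upper bound in (7).

For the lower bound, take this $a$ and $n=\lceil e^a\rceil\le R+1$. Then $t-1=T-n\ge R$, as required. ∎

## Appendix F: Decentralization: Proof of Theorem 3.7

Assume that $y$ has finite expected cost. Run CAST on $y$ with the admissible weights

$$\kappa_{t,i}(s,j)=\Big(1-\frac{\mathrm{dist}(i,j)}{K(s-t+1)}\Big)_+\quad\text{for }s\ge t,$$

and zero for $s<t$. The output is $K$-local, and by Lemma A.1 its expected hitting cost is at most that of $y$. By (1), it remains to compare $D(\kappa_\alpha y_\alpha)$ with $D(y_\alpha)$.

Fix $\alpha\ne0$ and put $t=\max_i\alpha_i$. Since $y$ is online, $y_\alpha$ vanishes on $P_t$. In round $s\ge t$, write $k=s-t+1$. Each weight $\kappa_{\alpha_i,i}$ changes by at most $1/k$ along a temporal edge entering round $s$, and by at most $1/(Kk)$ along a spatial edge in round $s$. Their minimum $\kappa_\alpha$ obeys the same bounds.

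Apply the product rule to $\kappa_\alpha y_\alpha$ on each edge. In the term containing the change of $\kappa_\alpha$, evaluate $y_\alpha$ at the later endpoint of a temporal edge, and average it over the endpoints of a spatial edge. The triangle inequality gives

$$\sqrt{D(\kappa_\alpha y_\alpha)}\le\sqrt{D(y_\alpha)}+\Big[\Big(1+\frac{\beta\Delta}{2K^2}\Big)\sum_{s\ge t,\,j}\frac{\|y_\alpha(s,j)\|^2}{(s-t+1)^2}\Big]^{1/2}.$$

Hardy's inequality [9] states that $\sum_{k\ge1}v_k^2/k^2\le4\sum_{k\ge1}(v_k-v_{k-1})^2$ when $v_0=0$. The last sum is therefore at most $4D(y_\alpha)$. This gives the claimed factor, which is at most $(1+\sqrt6)^2<12$ when $K^2\ge\beta\Delta$.

For the lower bound, take a path of $K+1$ agents with $T=1$ and all $\mu_i\le1$. Use the environment of Lemma C.1, with target $e$ at one endpoint. Under a $K$-local policy the other endpoint cannot see the coin, so a competitive policy must place it near $0$ as $\varepsilon\to0$. As $M\to\infty$, the policy then pays at least $\beta/(2K)$ in the rare scenario. A centralized policy moves everyone to $e$ in that scenario and pays at most $K+1\le2K$. ∎

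## Appendix G: Related Works

**Single-agent SOCO.** Goel et al. [2] established the ratio $\mathrm{CR}_*$. Lemma C.1 combines their construction, a quiet period followed by a steep cost, with the rare-event device familiar from prophet inequalities. Stochastic SOCO with quadratic costs and martingale minimizers is studied in [10].

**Multi-agent SOCO.** The guarantees in [1] and [4] hold instance by instance. Those of [4] use smooth costs and exact predictions, neither of which we assume.

**Bayesian online algorithms.** Following the posterior mean of the offline optimum is an existing principle, developed for arbitrary correlated priors by Kesselheim et al. [11]. CAST averages posteriors that deliberately omit recent information about other agents.

**Local decisions in networks.** Near-optimality of local policies is known under correlation decay [12], and for linear-quadratic systems under stabilizability, detectability and graph-growth conditions [13]. Jackson and Lacker [14] bound the gap between full-information and own-state controls in convex stochastic control. Theorem 3.7 gives a constant factor rather than a vanishing gap, but needs no smoothness, strong convexity or growth condition. Lattice dimension also governs the coherence of noisy consensus networks [15].

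**Potential theory.** The edge identity in Lemma B.1 is the ground-state representation, and the use of superharmonic functions to derive Hardy inequalities is classical; see [16].
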